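# COMPETITIVE INVESTMENT WITH PRIVATE INFORMATION

Claude

*Autonomous unpublished manuscript*

Two investors put one unit of capital each into a market of $m$ stocks, with fair gambles allowed, and whoever ends with more wins. Bell and Cover (1980) showed that, between equally informed investors, the log optimal portfolio multiplied by a uniform $[0,2]$ gamble wins at least half the time. We extend this theorem to investors with private signals. Let $D>0$ be the ratio of an investor's return to the opponent's log optimal return. In any market, an explicit fair gamble secures a winning probability $\mu(D)$. When $ED\le1$ this equals $\frac12E\min(D,\tilde D)$, with $\tilde D$ an independent copy of $D$, and it is the value of the game in a family of horse races. An uninformed investor can hold an insider with $\delta$ nats of information to a winning probability $A(\delta)\le\frac12+\sqrt{\delta/6}$, and the function $A$ is best possible.

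For finite signals on both sides we find the value of the game in three settings. It is found exactly for horse races with conditionally independent signals of positive likelihood. Its exponential rate is found for i.i.d. repetitions of any market. Its limit is found for many weak, conditionally independent signals in any market satisfying strict complementarity. That limit is $\Phi(\sqrt{\Delta_1}-\sqrt{\Delta_2})$, where $\Phi$ is the normal distribution function and $\Delta_k$ is the gain in expected log capital that player $k$'s signals make possible.

## 1. Introduction

A market is a random vector $X=(X_1,\dots,X_m)\ge0$ of returns, with $X\ne0$ a.s. A portfolio $b\ge0$, $\sum b_i=1$, turns one unit of capital into $b\cdot X$. Only ratios of returns will matter, so we may scale $X$ to have $\sum X_i=1$, and no moment conditions are needed. Let $b^*$ maximize $E\ln b\cdot X$. Bell and Cover (1980) proved that, for $U$ uniform on $[0,2]$,

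$$P\{Ub^*\cdot X>B\cdot X\}\ge\tfrac12 \tag{1}$$

for every random $B\ge0$ with $E\sum B_i=1$, provided that $U$, $B$ and $X$ are independent.

The theorem has been extended in several directions. Bell and Cover (1988) treat other functions of the ratio of capitals, convex families of returns, and several periods. Garivaltis (2018, 2019) treats continuous time. Ramdas (2026) carries (1) over to e-variables and shows that it characterizes log optimality. He also observes that a strategy which is not log optimal can lose with probability one after multiplication by $U$. In all of these games the two players choose from the same family of returns.

What if one of them knows something that the other does not? For growth rates the answer is classical: a signal $Z$ raises the maximal expected log return by at most the mutual information $I(X;Z)$ (Kelly (1956), Barron and Cover (1988)). But (1) can fail completely. An opponent who knows the outcome of an even-money coin toss doubles his capital and beats $Ub^*$ almost surely.

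We shall see that the remedy is to change the gamble. Theorem 1 gives a sharp replacement for (1) that holds for every market, every pair of signals, and every portfolio with positive return. Theorems 2–4 then determine the value of the game, exactly or asymptotically, in the three settings described above.

The closest work with unequal information concerns General Lotto games, which correspond to horse races. Paarporn, Chandan, Alizadeh and Marden (2019) solve a cyclic example with three battlefields, one informed player and unequal budgets. They leave general information structures open. Their example contains the three-horse case of Theorem 1(b), and their reduction to all-pay auctions underlies §4. Other debts are noted where they arise.

In §2 we solve a game without a market. The main theorem is proved in §3, horse races are treated in §4, and repeated investment in §5.

## 2. A game with a random handicap

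A *fair gamble* is a random variable $W\ge0$ with $EW=1$. Player 1 chooses one, and his capital is then multiplied by a random variable $D$, $0<D<\infty$. Player 2 chooses any $N\ge0$ with $EN\le1$, and may correlate it with $D$ as he pleases. The gamble $W$ is independent of $(D,N)$.

Enlarging the probability space if necessary, write $D=q(V)$, where $q$ is nonincreasing and $V$ is uniform on $(0,1)$, with $(V,N)$ independent of $W$. Put $H(t)=\int_t^1q(v)\,dv$ for $0\le t\le1$, and $H(t)=0$ for $t>1$. Let $a\in[0,1)$ be the least number with $H(a)\le1$, so that $aH(a)=a$. Define

$$\kappa=\int_a^1(v-a)q(v)\,dv=\int_a^1H(t)\,dt,\qquad \mu(D)=a+\kappa . \tag{2}$$

By (2), the formula

$$P\{W_D>w\}=H(a+\kappa w),\qquad w\ge0, \tag{3}$$

defines a fair gamble. If $ED\le1$, then $a=0$ and

$$\mu(D)=\int_0^1vq(v)\,dv=\tfrac12E\min(D,\tilde D), \tag{4}$$

because the larger of two independent uniform variables has density $2v$.

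**LEMMA.** *The value of this game is $\mu(D)$. For every $N\ge0$ with $EN\le1$,*
$$P\{W_DD>N\}\ge\mu(D).$$

**PROOF.** For $0<v<1$ and $t\ge a$,

$$H(t)\ge H(v\vee a)-q(v)\,(t-v\vee a).$$

If $v\ge a$, this is a supporting line of the convex function $H$. If $v<a$, it holds because $q\le q(v)$ on $(a,1)$. Take $v=V$ and $t=a+\kappa N/D$. Then

$$\begin{aligned}P\{W_DD>N\}&=EH(a+\kappa N/D)\\&\ge EH(V\vee a)+Eq(V)(V-a)^+-\kappa EN\\&\ge(a+\kappa)+\kappa-\kappa=\mu(D).\end{aligned}$$

Conversely, $N=(V-a)^+D/\kappa$ has mean 1. Against it, any fair gamble $W$ has $P\{WD\ge N\}=P\{V\le a+\kappa W\}\le a+\kappa$. ∎

For $D\equiv1$ we get $\mu=\frac12$ and $W_D\sim U$. Other constant values of $D$ give the known solution of the Lotto game with unequal budgets (see Hart (2008)).

## 3. The investment game with private signals

Let $(X,Y,Z)$ have a known joint law. Player 1 sees $Y$ and draws $B^{(1)}\ge0$ from a law depending on $Y$, with $E[\sum_iB^{(1)}_i\mid Y]=1$. Player 2 does likewise with $Z$. The two draws use independent private randomness, and player $k$ ends with $S_k=B^{(k)}\cdot X$. The payoff is the probability that player 1 ends with more. Ties may be scored in any way, since all our guarantees are for strict wins.

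By Algoet and Cover (1988), there is a measurable conditionally log optimal portfolio $b^*(Z)$, with $b^*(Z)\cdot X>0$ a.s. and

$$E\left[\frac{X_i}{b^*(Z)\cdot X}\,\Big|\,Z\right]\le1,\qquad i=1,\dots,m. \tag{5}$$

A *horse race* is a market in which exactly one return $X_\omega$ is positive. The player with the larger bet on the winner $\omega$ wins the game. In a *cyclic race*, $\omega$ is uniform on the integers mod $m$, player 1 has no signal, and $Z=\omega+J$, where $J$ is independent of $\omega$ and has an arbitrary law $\pi$.

**THEOREM 1.** (a) *In any market and for any signals, let $b(Y)$ be a portfolio with $b(Y)\cdot X>0$ a.s., and let*
$$D=\frac{b(Y)\cdot X}{b^*(Z)\cdot X}.$$
*Then $B^{(1)}=W_D\,b(Y)$ achieves $P\{S_1>S_2\}\ge\mu(D)$ against every strategy of player 2. If $Y$ is a function of $Z$, then $\mu(D)=\frac12E\min(D,\tilde D)$.*

(b) *In every cyclic race, with $b=b^*$, the value of the game is $\mu(D)$ and $W_Db^*$ is an optimal strategy.*

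**PROOF.** (a) Let $N=S_2/(b^*(Z)\cdot X)$. Since $B^{(2)}$ and $X$ are independent given $Z$, (5) gives $EN\le1$. The event $S_1>S_2$ is the event $W_DD>N$, so the Lemma applies. If $Y$ is a function of $Z$, then (5) also gives $ED\le1$, and (4) applies.

(b) Here $b^*$ is uniform, $b_i^*(Z)=\pi(Z-i)$, and $D=1/(m\pi(J))$. Write $\mu=\mu(D)$. Divide $(0,1)$ into intervals $I_j$ of lengths $\pi(j)$, shortest first, so that $q=1/(m\pi(j))$ on $I_j$. For each $j$ with $\pi(j)>0$, let player 2 draw $V_j$ uniformly from $I_j$ and bet $V_j/(m\mu)$ on horse $Z-j$. His expected outlay is $\mu^{-1}\int_0^1vq(v)\,dv=1$.

His bet on the winner is $V_J/(m\mu)$, and $V_J$ is uniform and independent of $(\omega,B^{(1)})$. Hence every strategy of player 1 has
$$P\{S_1\ge S_2\}\le m\mu\,EB^{(1)}_\omega=\mu .\qquad∎$$

With no signals and $b=b^*$, part (a) is (1). Cyclic races realize every law of $D$ on finitely many values $d$ for which the numbers $dP\{D=d\}$ are rational and have sum at most 1. To see this, choose $m$ so that each $m\,dP\{D=d\}$ is an integer, and give that many values of $J$ the probability $1/(md)$. For none of these laws can the bound be improved.

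Player 1 need not know the law of $D$. A bound on his loss of growth is enough. Let $T$ be uniform on $[0,1]$, and define

$$M(\beta)=Ee^{\beta T}=\frac{e^\beta-1}{\beta},\qquad A(\delta)=\inf_{\beta>0}\frac{\delta+\ln M(\beta)}{\beta}. \tag{6}$$

The function $\beta M'/M-\ln M$ increases from 0 to $\infty$. For $\delta>0$, the infimum is therefore attained at the $\beta$ where this function equals $\delta$, and there $A(\delta)=M'/M$.

**COROLLARY.** *Let $Y$ be a function of $Z$, let $\delta>0$, and suppose that $E\ln(1/D)\le\delta$. With $\beta$ as above, let $W=(e^{\beta T}-1)/(M(\beta)-1)$. Then $B^{(1)}=Wb(Y)$ achieves, against every strategy,*

$$P\{S_2\ge S_1\}\le A(\delta)\le\min\left\{\tfrac12+\sqrt{\delta/6},\ 1-e^{-1-\delta}\right\}. \tag{7}$$

*In particular, (7) holds for $b=b^*$ when player 1 has no signal and $I(X;Z)\le\delta$. Even in that case, no strategy of player 1 can guarantee a constant smaller than $A(\delta)$ in all markets.*

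**PROOF.** The gamble $W$ is fair, and $P\{W\le t\}\le\beta^{-1}\ln(1+(M-1)t)$. Since $ED\le1$ and $EN\le1$, Jensen's inequality gives

$$\beta P\{WD\le N\}\le E\ln(1/D)+E\ln\big(D+(M-1)N\big)\le\delta+\ln M .$$

For the explicit bounds, use in (6) either $\ln M(\beta)\le\beta/2+\beta^2/24$ at $\beta=\sqrt{24\delta}$, or $\ln M(\beta)\le\beta-\ln\beta$ at $\beta=e^{1+\delta}$. For $b=b^*$, the inequality $E\ln(1/D)\le I(X;Z)$ is the theorem of Barron and Cover (1988).

For sharpness, consider the density $f(t)=e^{\beta t}/M$ on $[0,1]$. It has mean $A(\delta)$, and $\int f\ln f=\delta$. Take the cyclic race with $\pi(j)=\int_{(j-1)/m}^{j/m}f$, $j=1,\dots,m$. By Jensen's inequality, $I(X;Z)=\sum\pi(j)\ln(m\pi(j))\le\delta$. Since $\pi$ is increasing, Theorem 1(b) and (4) show that player 2 can win with probability

$$1-\mu(D)=\sum_{j=1}^m\pi(j)\frac{j-\frac12}{m}\ge A(\delta)-\frac1{2m}.\qquad∎ \tag{8}$$

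**REMARK 1.** The guarantees use the market only through $EN\le1$ and, where stated, $ED\le1$. They therefore hold for any family of returns $S$ with a finite positive member $S^*$ satisfying $E(S/S^*)\le1$ for all $S$. This covers the convex families of Bell and Cover (1988) and the finite numeraire e-variables of Ramdas (2026). Replacing $D$ by $cD$ in the Lemma bounds the probability of being beaten by a factor $c$.

**REMARK 2.** The sum in (8) is the area under the ROC curve for testing $\pi$ against the uniform law. The curve $A$ appears in Khajavi and Kuh (2016) as a bound on such areas in terms of relative entropy. The Corollary supplies the gamble that enforces it in every market.

## 4. Horse races with two informed players

Let horse $i$ win with probability $p_i>0$. Suppose that $Y$ and $Z$ take values in finite sets $\mathcal Y$ and $\mathcal Z$ and are independent given the winner, with likelihoods $f(y|i)>0$ and $g(z|i)>0$. No symmetry is assumed.

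Let $r$ be a positive probability vector on $\mathcal Y$. An *arrangement* for $r$ divides $(0,1)$, for each $i$, into intervals $I_{iy}$ of lengths $r(y)$, placed in nondecreasing order of $f(y|i)/r(y)$. Let $\ell_i=f(y|i)/r(y)$ on $I_{iy}$. This is a nondecreasing probability density, and it does not depend on how ties are ordered. Let $L_i$ be its distribution function. Define $k_i$ and $K_i$ in the same way from $g$ and a positive probability vector $s$ on $\mathcal Z$. Put

$$\Psi(r,s)=\sum_ip_i\int_0^1K_i\ell_i,\qquad \tau_i(u)=p_i\int_0^u\ell_ik_i,\qquad \kappa=\sum_i\int_0^1\tau_i . \tag{9}$$

The vectors $r$ and $s$ are normalized multipliers for the budget constraints. Once they are fixed, each horse is an all-pay auction with independent private values, and (9) matches the bidders' types as in Amann and Leininger (1996) and Siegel (2014). The problem is to meet all the budgets at once and to identify the value.

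**THEOREM 2.** *Under these assumptions, $\Psi$ has a saddle point $(r,s)$, and the value of the game is*
$$\Psi(r,s)=\min_{\hat r}\sup_{\hat s}\Psi(\hat r,\hat s).$$
*The saddle point, and a lottery over arrangements for each player, can be chosen so that the following strategies are optimal. On seeing $y$, player 1 draws an arrangement, draws $u_i$ uniformly from $I_{iy}$, and bets $\tau_i(u_i)/\kappa$ on horse $i$. Player 2 does the same with his own intervals.*

**PROOF.** *Budgets.* The cost vector $c$ of an arrangement has entries
$$c_y=\frac1{r(y)}\sum_i\int_{I_{iy}}\tau_i ,$$
and $r\cdot c=\kappa$. Let $C_1(r,s)$ be the convex hull of the cost vectors of the arrangements for $r$, and define $C_2(r,s)$ likewise. We need both sets to contain the constant vector $\kappa$.

Fix $\epsilon>0$ smaller than every $f(y|i)/|\mathcal Y|$ and every $g(z|i)/|\mathcal Z|$. Restrict $r$ and $s$ to have entries at least $\epsilon$. A given family of orderings is an arrangement on a closed set of $(r,s)$, on which its cost vector is continuous. So $C_1$ and $C_2$ have closed graphs, and their values lie in fixed cubes. Kakutani's theorem gives $r$, $s$, $c\in C_1(r,s)$ and $d\in C_2(r,s)$ such that, on the restricted sets, $r$ maximizes $\hat r\cdot c$ and $s$ maximizes $\hat s\cdot d$.

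Thus $c_y$ is maximal whenever $r(y)>\epsilon$. Choose $y_0$ with $r(y_0)\ge1/|\mathcal Y|>\epsilon$. If some $y$ had $r(y)=\epsilon$, then for every $i$
$$f(y|i)/r(y)>|\mathcal Y|\ge f(y_0|i)/r(y_0).$$
Every arrangement would put $I_{iy}$ to the right of $I_{iy_0}$. As $\tau_i$ is strictly increasing, this would give $c_y>c_{y_0}$, which is impossible. Hence $c$ is constant, and the constant is $r\cdot c=\kappa$. The same holds for $d$. With the lotteries that produce $c$ and $d$, both strategies are feasible.

*Optimality.* Given $\omega=i$, player 2's variable $u_i$ has density $k_i$ and is independent of $(Y,B^{(1)})$. The distribution function $G_i$ of his bet on horse $i$ is continuous and satisfies $G_i(\tau_i(u)/\kappa)=K_i(u)$. Its slope at that point is $\kappa/(p_i\ell_i(u))$, so it is concave on $[0,\infty)$. Consequently, for $t\ge0$,
$$p_i\ell_i(u)G_i(t)\le p_i\ell_i(u)K_i(u)+\kappa t-\tau_i(u).$$
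Fix an arrangement and integrate over $u\in I_{iy}$. Then put $t=B_i^{(1)}$, take expectations given $Y=y$, and sum over $i$ and $y$. For any strategy of player 1 this gives

$$P\{S_1\ge S_2\}=\sum_{i,y}p_if(y|i)\,E[G_i(B_i^{(1)})\mid Y=y]\le\Psi(r,s)+\kappa-\kappa .$$

By symmetry, player 1's strategy holds $P\{S_2\ge S_1\}$ to $\sum p_i\int L_ik_i=1-\Psi(r,s)$.

*Saddle point.* Let $\hat r$ be any positive probability vector, with distribution functions $\hat L_i$. Fix an arrangement for $r$, and let $\alpha_{iy}(u)$ be the fraction of $I_{iy}$ to the left of $u$. Then $\sum_y\alpha_{iy}(u)r(y)=u$ and $\sum_y\alpha_{iy}(u)f(y|i)=L_i(u)$. Now $\hat L_i(w)$ is the least value of $\sum\alpha_yf(y|i)$ subject to $0\le\alpha_y\le1$ and $\sum\alpha_y\hat r(y)=w$. Therefore
$$\hat L_i^{-1}(L_i(u))\ge u+\sum_y\alpha_{iy}(u)\big(\hat r(y)-r(y)\big).$$
Since $K_i$ is increasing and convex,

$$\begin{aligned}\Psi(\hat r,s)&=\sum_ip_i\int_0^1K_i\big(\hat L_i^{-1}(L_i(u))\big)\ell_i(u)\,du\\&\ge\Psi(r,s)+\sum_y\big(\hat r(y)-r(y)\big)\sum_i\int_0^1\tau_i'\alpha_{iy}.\end{aligned}$$

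By parts, the inner sum is $\sum_i\tau_i(1)-c_y$, where $c$ is the cost vector of the arrangement. Its average over the lottery does not depend on $y$. So $\Psi(\hat r,s)\ge\Psi(r,s)$, and symmetrically $\Psi(r,\hat s)\le\Psi(r,s)$. ∎

With no signals, $\ell_i=k_i=1$ and the bet on horse $i$ is $2u_ip_i$, as in (1).

## 5. Repeated investment

Let $(X_t,Y_t,Z_t)$, $t=1,\dots,n$, be i.i.d. copies of $(X,Y,Z)$, with finite signal sets. In period $t$ a player knows the past returns, his own past choices, and his own signals up to time $t$. He draws $B_t\ge0$ with conditional expected sum 1, and his capital is multiplied by $B_t\cdot X_t$. With $S_1,S_2$ the final capitals, the lower and upper values are

$$\underline v_n=\sup_{B^{(1)}}\inf_{B^{(2)}}P\{S_1>S_2\},\qquad \bar v_n=\inf_{B^{(2)}}\sup_{B^{(1)}}P\{S_1\ge S_2\}.$$

First keep the law of $(X,Y,Z)$ fixed. Define

$$\Gamma=\inf_{0\le\rho\le1}\ \inf_{b_2>0}\ \max_{b_1}\ E\left(\frac{b_1(Y)\cdot X}{b_2(Z)\cdot X}\right)^{\rho}, \tag{10}$$

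where $b_1,b_2$ map signals to portfolios, and $0^0=1$. Against a fixed benchmark, the link between large deviations and power utility is known (Stutzer (2003); for horse races see also Arcos, Renner and Oppenheim (2025)). Here the benchmark is an adaptive opponent with signals of his own.

**THEOREM 3.** *For any market and any finite signals, however correlated, $\bar v_n\le\Gamma^n$ and*
$$\lim\underline v_n^{1/n}=\lim\bar v_n^{1/n}=\Gamma .$$

**PROOF.** Fix $\rho$ and let player 2 use $b_2$ in every period. Given the past, Jensen's inequality bounds the expectation of $(B_t^{(1)}\cdot X_t/b_2(Z_t)\cdot X_t)^\rho$ by the maximum in (10). Since $P\{S_1\ge S_2\}\le E(S_1/S_2)^\rho$, we get $\bar v_n\le\Gamma^n$.

For the lower bound fix $0<\epsilon<1$. Write $b^\epsilon=(1-\epsilon)b+(\epsilon/m,\dots,\epsilon/m)$, so that $b\le b^\epsilon/(1-\epsilon)$. Restrict $b_1,b_2$ to rules of the form $b^\epsilon$. Then $R=b_1(Y)\cdot X/b_2(Z)\cdot X$ lies in $[\epsilon/m,m/\epsilon]$.

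The function $E(R^\rho-1)/\rho$, read as $E\ln R$ at $\rho=0$, is jointly continuous, concave in $b_1$ and convex in $b_2$. Also $ER^\rho$ is convex in $\rho$. By Kakutani's theorem there is a triple $(b_1,b_2,\rho)$ in which $b_1$ maximizes the first function, $b_2$ minimizes it, and $\rho$ minimizes $ER^\rho$, each with the other two held fixed. Put
$$M=ER^\rho,\qquad d\tilde P=R^\rho\,dP/M,\qquad \gamma=\tilde E\ln R .$$
The optimality of $b_1$, and the first-order conditions for $b_2$ and for $\rho$, give respectively

$$\Gamma\le\frac M{1-\epsilon},\qquad \tilde E\,\frac{b(Z)\cdot X}{b_2(Z)\cdot X}\le\frac1{1-\epsilon}\ \text{ for every rule } b,\qquad \rho\gamma=\min(\gamma,0). \tag{11}$$

Given any strategy of player 2, let $N=S_2/\prod_tb_2(Z_t)\cdot X_t$. When the triples are i.i.d. with law $\tilde P$, (11) gives $\tilde EN\le(1-\epsilon)^{-n}$. By Markov's inequality and the law of large numbers, the event
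$$\mathcal E=\Big\{N<4(1-\epsilon)^{-n},\ \ \Big|\sum_t\ln R_t-n\gamma\Big|\le n\epsilon\Big\}$$
then has probability at least $\frac12$ for large $n$, uniformly in the strategy. Changing back to $P$ gives $P(\mathcal E)\ge\frac12M^ne^{-n\rho\gamma-n\epsilon}$.

Let $w=4(1-\epsilon)^{-n}e^{n\epsilon-n\rho\gamma}$, which exceeds 1. Player 1 begins with the fair gamble that pays $w$ with probability $1/w$, and then uses $b_1$ throughout. Since $\gamma\ge\rho\gamma$, he wins whenever the gamble succeeds and $\mathcal E$ occurs. Thus, for large $n$,
$$\underline v_n\ge\tfrac18\big(M(1-\epsilon)e^{-2\epsilon}\big)^n\ge\tfrac18\big(\Gamma(1-\epsilon)^2e^{-2\epsilon}\big)^n .$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

Now keep the law $F$ of $X$ fixed, but let the signals weaken with $n$. We make two assumptions.

**A1.** (Strict complementarity.) Every stock with $b_i^*=0$ has $E(X_i/b^*\cdot X)<1$.

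**A2.** Given $X=x$, the signals are independent, and player $k$'s signal equals $y$ with probability $g_k(y)(1+h_k(x,y)/\sqrt n)$. Here $g_k$ is a positive probability vector and $h_k$ is bounded, with $\sum_yg_k(y)h_k(x,y)=0$ and $\int h_k(x,y)\,dF(x)=0$.

Let $\Delta_k$ be the limit of $n$ times the increase in maximal expected log return per period due to player $k$'s signal. The proof below shows that it exists.

**THEOREM 4.** *Under A1 and A2,*
$$\lim\underline v_n=\lim\bar v_n=\Phi\big(\sqrt{\Delta_1}-\sqrt{\Delta_2}\big).$$
*A player with $\Delta_k>0$ can come within any fixed positive amount of his limiting value with no gambles, using portfolios within $O(n^{-1/2})$ of $b^*$. A player with $\Delta_k=0$ can do so with one initial gamble followed by $b^*$.*

The strategy replicates a smoothed digital option. That device comes from the one-person goal problems of Kulldorff (1993) and Browne (1999).

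**PROOF.** Let $\xi_i=X_i/(b^*\cdot X)-1$. When $b_i^*>0$, $\xi_i$ is bounded, and it has mean zero by the Kuhn–Tucker conditions. Let $\eta_k(\cdot,y)$ be the projection of $h_k(\cdot,y)$ in $L^2(F)$ on the span of these $\xi_i$. Then $\eta_k$ is bounded and $\sum_yg_k(y)\eta_k(\cdot,y)=0$ a.e. Put
$$\sigma_k^2=\sum_yg_k(y)\int\eta_k^2\,dF=\sum_yg_k(y)\int\eta_kh_k\,dF .$$
Since $\sum b_i^*\xi_i=0$, we can write $\eta_k(\cdot,y)=\theta_k(y)\cdot\xi$, where $\theta_k(y)$ has sum zero and vanishes off the support of $b^*$. For small $|\lambda|$, the vector $b^*+\lambda\theta_k(y)$ is then a portfolio, and its return relative to $b^*$ is $1+\lambda\eta_k(X,y)$. Write $N_k=S_k/\prod_tb^*\cdot X_t$.

*A constraint on player 2.* Let
$$\lambda_t=\frac{1+(h_2-\eta_2)(X_t,Z_t)/\sqrt n}{1+h_2(X_t,Z_t)/\sqrt n},\qquad \Lambda_n=\prod_{t=1}^n\lambda_t ,$$
which are positive for large $n$. Given $Z_t=z$, the law of $X_t$ is $(1+h_2(x,z)/\sqrt n)\,dF(x)$. So the conditional mean of $\lambda_t(1+\xi_i(X_t))$ is
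$$\int\big(1+(h_2-\eta_2)/\sqrt n\big)(1+\xi_i)\,dF .$$
If $b_i^*>0$, this equals 1, because $h_2-\eta_2$ is orthogonal to $1$ and to $\xi_i$. If $b_i^*=0$, it is less than 1 for large $n$, by A1. Hence, for every strategy,

$$E\Lambda_nN_2\le1. \tag{12}$$

Also $\ln\lambda_t=-\eta_2/\sqrt n+(2h_2\eta_2-\eta_2^2)/(2n)+O(n^{-3/2})$, and $E\eta_2(X_t,Z_t)=\sigma_2^2/\sqrt n$. Up to $O(n^{-3/2})$, therefore, $\ln\lambda_t$ has mean $-\sigma_2^2/(2n)$ and variance $\sigma_2^2/n$. With $\zeta$ standard normal,

$$\ln\Lambda_n\to-\sigma_2\zeta-\sigma_2^2/2\quad\text{in law}. \tag{13}$$

By (12) and Jensen's inequality, $E\ln N_2\le-E\ln\Lambda_n\to\sigma_2^2/2$. The rule $b^*+\theta_2(z)/\sqrt n$ attains this limit. So $\Delta_2=\sigma_2^2/2$, and likewise $\Delta_1=\sigma_1^2/2$.

*A strategy for player 1.* Fix $\epsilon>0$. Put $\sigma=\sigma_1+\sigma_2$ and $\kappa=\Phi(-\sigma/\sqrt2)$, and let
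$$\psi(s,w)=\ln\left[\epsilon+\Phi\left(\frac{w-\sigma}{\sqrt{2-s}}\right)\right],\qquad0\le s\le1 .$$
Each derivative of $\psi$ is bounded, and $\psi_s+\frac12(\psi_{ww}+\psi_w^2)=0$.

Suppose that $\sigma_1>0$. Let $e_t=\eta_1(X_t,Y_t)/\sigma_1$ and $w_t=(e_1+\dots+e_t)/\sqrt n$. In period $t$, player 1 holds $b^*+\psi_w\theta_1(Y_t)/(\sigma_1\sqrt n)$, where derivatives are taken at $((t-1)/n,w_{t-1})$. This is a portfolio for large $n$. By Taylor's theorem, the logarithm of its relative return is

$$\ln\Big(1+\frac{\psi_we_t}{\sqrt n}\Big)=\psi\Big(\frac tn,w_t\Big)-\psi\Big(\frac{t-1}n,w_{t-1}\Big)+\frac{(\psi_{ww}+\psi_w^2)(1-e_t^2)}{2n}+O(n^{-3/2}).$$

The variable $e_t$ is bounded and independent of the past, with $Ee_t^2=1+O(n^{-1/2})$. So the sum over $t$ of the last two terms tends to zero in $L^2$. It follows that, with probability tending to one,

$$N_1=e^{o_P(1)}\,\frac{\epsilon+\Phi(w_n-\sigma)}{\epsilon+\kappa}\ \ge\ \frac{\Phi(w_n-\sigma)}{\epsilon+\kappa}. \tag{14}$$

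Given all the returns, the $e_t$ are independent of each other and of $N_2$. By the law of large numbers, the conditional mean and variance of $w_n$ tend in probability to $\sigma_1$ and 1. By the Berry–Esseen theorem, its conditional distribution function tends to that of $\zeta+\sigma_1$, uniformly, in probability.

If $\sigma_1=0$, player 1 instead draws a standard normal $w_n$, takes the fair gamble $(\epsilon+\Phi(w_n-\sigma))/(\epsilon+\kappa)$, and holds $b^*$. The same conclusions hold.

*The comparison.* Let $G$ be the distribution function of $\Phi(\zeta-\sigma_2)$. By (14) and the conditional normal limit, uniformly over the strategies of player 2,
$$P\{S_2\ge S_1\}\le EG\big((\epsilon+\kappa)N_2\big)+o(1).$$
Define $G^*(\lambda)=\max_{0\le t\le1}(G(t)-\lambda t)$. This is bounded and continuous for $\lambda\ge0$, and $G(t)\le G^*(\lambda)+\lambda t$ for all $t\ge0$. Take $\lambda=C\Lambda_n$ with $C=e^{\sigma_1\sigma_2}$. By (12),

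$$P\{S_2\ge S_1\}\le EG^*(C\Lambda_n)+C(\epsilon+\kappa)+o(1). \tag{15}$$

Now $G(\Phi(x))=\Phi(x+\sigma_2)$, and the slope of $G$ at $\Phi(x)$ is $\lambda(x)=e^{-\sigma_2x-\sigma_2^2/2}$. So $G$ is concave on $[0,1]$, and
$$G^*(\lambda(x))=\Phi(x+\sigma_2)-\lambda(x)\Phi(x).$$
By (13), $C\Lambda_n$ tends in law to $\lambda(\zeta-\sigma_1)$. Thus

$$\begin{aligned}\lim EG^*(C\Lambda_n)&=E\Phi(\zeta-\sigma_1+\sigma_2)-C\,E\big[e^{-\sigma_2\zeta-\sigma_2^2/2}\Phi(\zeta-\sigma_1)\big]\\&=\Phi\big((\sigma_2-\sigma_1)/\sqrt2\big)-C\kappa .\end{aligned}$$

Insert this in (15) and let $\epsilon\to0$. We obtain $\liminf\underline v_n\ge\Phi((\sigma_1-\sigma_2)/\sqrt2)$. Exchanging the players gives the matching bound on $\limsup\bar v_n$. ∎

## 6. Example: A tip on a coin toss

Two horses are equally likely to win. Player 2 alone receives a tip, which is right with probability $0.9$.

If player 1 uses $Ub^*$, player 2 stakes everything on the tip and holds him to $0.1$. By Theorem 1 the value is $0.3$. Player 1 attains it by keeping $b^*$ and using a gamble that is uniform on $[0,\frac13]$ or on $[\frac13,\frac{10}3]$, with equal probabilities.

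Now repeat the race $n$ times. In (10), take $\rho=1$ and let $b_2$ put $\frac34$ on the tip. The expectation is $0.8$ for every $b_1$, so $\Gamma\le0.8$. Conversely, let $b_1$ be uniform and put $\alpha=1/(1+\rho)\ge\frac12$. By Hölder's inequality and the monotonicity of power means, the expectation is at least
$$2\left(\frac{0.9^\alpha+0.1^\alpha}2\right)^{1/\alpha}\ge\frac{(\sqrt{0.9}+\sqrt{0.1})^2}{2}=0.8 .$$
So $\Gamma=0.8$.

A log optimal insider would put $0.9$ on the tip. By Cramér's theorem, an even bettor would then beat him with a probability whose $n$th root tends to
$$\min_{\rho\ge0}\,\big(0.9\cdot1.8^{-\rho}+0.1\cdot5^\rho\big)=0.89\ldots$$
The insider's log optimal portfolio thus loses exponentially more often than it needs to.

## 7. Conclusions

The guarantee (1) is the case $D\equiv1$ of a bound that requires neither equal information nor exact log optimality. Against an insider, the log optimal portfolio with the right gamble is optimal in every cyclic race, and asymptotically optimal under A1 and A2. For the insider himself, competition and growth can call for different portfolios, as §6 shows.

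We have not found the exact one-period value for a general market with private signals. There Theorem 1, applied to each player in turn, gives bounds that need not meet. The exact value of a horse race whose signals remain correlated given the winner is also left open.
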